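\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\vr}{v_{\mathrm{res}}}
\newcommand{\vt}{v_{\mathrm{thr}}}
\newcommand{\kpd}{k_{\mathrm{PD}}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{\textbf{Canard cycles, subcritical period doubling and multistability\\ in a slow-fast adaptive integrate and fire model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the piecewise-linear adaptive integrate and fire (AIF) model whose adaptation variable decays at a rate $\eps$, independently of the voltage, and jumps by $k$ at each reset. For every fixed $N$ and all sufficiently small $\eps$, we analyse the passage from $N$-reset to $(N+1)$-reset cycles as $k$ decreases. For $N\ge2$ we classify all canard cycles in a parameter window of width of order $\eps$ around the $N$-reset one. Every number of resets $M>N$ occurs at an exponentially small distance, whose exact order we find. This proves a conjecture of Desroches, Kowalczyk and Rodrigues, understood without a monotonicity requirement on the reset values. We then show that the stable $N$-reset cycle is lost in a subcritical period doubling, which we locate asymptotically. Away from finitely many critical exponential scales and from the centre of the transition, we determine the fate of almost every orbit: stable cycles with $2N,2N-1,\dots,N+1$ resets appear in turn, and there is always a range of bistability. Finally, at least $\log_2N-C$ stable cycles coexist for suitable $k$, where $C$ does not depend on $N$.
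\end{abstract}

%----------------------------------------------------------------
\section{Introduction}
%----------------------------------------------------------------
Integrate and fire models replace the action potential of a neuron by an instantaneous reset. When a slow adaptation variable is added, the resulting planar hybrid systems can burst, and the number of resets per burst changes with the parameters. These changes are called \textit{spike-adding transitions}. They involve \textit{canards}~\cite{BCDD}, that is, solutions which stay close to a repelling slow manifold for a long time. Consequently they take place in exponentially thin parameter intervals, which are hard to explore by simulation.

The \textit{adaptive integrate and fire (AIF) model} of~\cite{KK,CTW} has piecewise-linear subthreshold dynamics, and so it is a natural setting in which to resolve such a transition. Desroches, Kowalczyk and Rodrigues~\cite{DKR} studied it with the reset increment $k$ as main parameter. They established the existence of cycles and of canard cycles with $N$ resets (Propositions~1 and~2 there), and of a $3$-reset canard cycle close in parameter space to a $2$-reset one (Proposition~3). They conjectured that, for $N>2$, an $N$-reset canard cycle is accompanied by canard cycles with $N+1,\dots,2N$ resets. They also outlined a scenario for the transition, based on period doubling. Two questions were left open: on which side of the $2$-reset canard cycle the $3$-reset one lies, and how stability changes along the branches.

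For smooth subthreshold dynamics, the closest results are those of Rubin, Signerska-Rynkowska, Touboul and Vidal~\cite{RSTV}. Using the adaptation map of Touboul and Brette~\cite{TB}, they proved that the period-incrementing structure of the singular limit persists away from the transitions, and they studied the associated chaos. Pring and Budd~\cite{PB} examined how period incrementing is affected when a discontinuous map is regularised.

In the present work we also use the adaptation map, and we resolve it on exponentially small scales. We fix $N$ and all parameters except $k$ and the timescale ratio $\eps$, which is taken sufficiently small. There are four results.
\begin{itemize}
\item For $N\geq 2$, the canard cycles near the $N$-reset one are in bijection with the primitive words in the letters $1,\dots,N$ that begin with $N$. We count and locate them (Theorem~\ref{th:canard} and Corollary~\ref{cor:count}). This extends Proposition~3 of~\cite{DKR} from the pair $(2,3)$ to every pair $(N,M)$ with $M>N\ge2$, and it settles the conjecture in the sense explained in Remark~\ref{rem:conj}.
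\item The $N$-reset cycle changes stability exactly once during the transition, in a \emph{subcritical} period doubling (Theorem~\ref{th:flip}).
\item Apart from some critical scales of $k$, almost every orbit converges to one of at most two cycles, which we identify (Theorem~\ref{th:attr}).
\item Within the critical scales, the number of coexisting stable cycles can be at least $\log_2N-C$ (Theorem~\ref{th:multi}).
\end{itemize}

Section~\ref{sec:model} introduces the model and computes its return map from two first integrals. Section~\ref{sec:adding} contains the four theorems and their proofs. In Section~\ref{sec:comp} we compare them with earlier descriptions of spike-adding, and Section~\ref{sec:conc} lists what remains open.

%----------------------------------------------------------------
\section{The AIF model and its return map}\label{sec:model}
%----------------------------------------------------------------
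\subsection{The model}
We study the system
\begin{equation}\label{eq:model}
v'=|v|-w+I,\qquad w'=-\eps w,\qquad (v,w)\longrightarrow(\vr,\,w+k)\quad\text{when } v=\vt,
\end{equation}
in the invariant region $w>0$, with $I,k>0$, $0<\vr<\vt$ and $0<\eps<1$. Dividing $v,w,k,\vr,\vt$ by $I$, we may assume that $I=1$. We put
\[
n=1/\eps,\qquad c=1+\vr,\qquad \theta=1+\vt,\qquad w^*=(1+\eps)c,
\]
so that $1<c<\theta$. The repelling slow manifold $S^+_\eps=\{v\ge0,\ w=(1+\eps)(v+1)\}$ meets the reset line at $w=w^*$.

Let $G(w)$ be the value of the adaptation variable when the orbit of $(\vr,w)$ reaches the threshold. The function $G$ does not depend on $k$, and the return map to the reset line is $\Phi=G+k$.

\begin{definition}
An \textit{$M$-reset cycle} is a periodic orbit of $\Phi$ of least period $M$. It is \textit{stable} (\textit{unstable}) if its multiplier has modulus smaller (larger) than $1$. As in \cite[Proposition~2]{DKR}, we call it a \textit{canard cycle} if it contains $w^*$, so that one of its resets lands exactly on $S_\eps^+$.
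\end{definition}

\subsection{Exact form of the return map}
Define
\[
J(w)=w^n(w^*-w),\quad K(y)=y^n\big((1+\eps)\theta-y\big),\quad p(a)=a^n(1+\eps-a),\quad q(a)=a^{-n}(a-1+\eps).
\]
Their derivatives are
\begin{equation}\label{eq:der}
\begin{aligned}
J'(w)&=(n+1)w^{n-1}(c-w), & K'(y)&=(n+1)y^{n-1}(\theta-y),\\
p'(a)&=(n+1)a^{n-1}(1-a), & q'(a)&=(n-1)a^{-n-1}(1-a).
\end{aligned}
\end{equation}
In particular $p$ and $q$ attain their maximum $\eps$ at $a=1$. Since $J(c)=\eps c^{n+1}>\eps$, there is a unique $w_g\in(c,w^*)$ with $J(w_g)=\eps$.

\begin{proposition}\label{pr:map}
Every orbit starting on the reset line reaches the threshold, and $G=G(w)$ is the solution in $(0,\theta)$ of
\begin{equation}\label{eq:G}
\begin{aligned}
&K(G)=J(w) &&\text{if } w\le w_g,\\
&K(G)=p(b),\quad q(b)=q(a),\quad p(a)=J(w),\quad 1-\eps<b<1<a &&\text{if } w>w_g.
\end{aligned}
\end{equation}
The function $G$ is $C^1$, and analytic except at $w_g$. With the convention $a=b=1$ for $w\le w_g$,
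\begin{equation}\label{eq:Gprime}
G'(w)=\Big(\frac wG\Big)^{n-1}\,\frac{c-w}{\theta-G}\,\Big(\frac ba\Big)^{2n}.
\end{equation}
Hence $G$ increases on $(0,c)$, satisfies $G<c$, and decreases on $(c,\infty)$ to the limit $P$ given by $K(P)=p(1-\eps)$.
\end{proposition}

\begin{proof}
Differentiation shows that
\[
w^n\big((1+\eps)(v+1)-w\big)\quad\text{and}\quad w^{-n}\big(w-(1-\eps)(1-v)\big)
\]
are first integrals in $\{v\ge0\}$ and $\{v\le0\}$, respectively. The first one equals $J$, $K$ and $p$ on the lines $v=\vr$, $v=\vt$ and $v=0$. The second one equals $q$ on $v=0$.

In $\{v\ge0\}$ we have $v''=v'+\eps w$. Therefore an orbit with $v\geq0$ and $v'\ge0$ reaches the threshold, and does so with $v'=\theta-G>0$. This covers the case $w\le c$.

If $w>c$, then $v$ decreases until the orbit meets either the nullcline $w=v+1$ with $v\geq0$, or the line $v=0$ at a height $a>1$. The first integral is $\eps w^{n+1}\ge\eps$ on the former set and $p(a)<\eps$ on the latter. So the first alternative occurs exactly when $w\le w_g$. In the second alternative the orbit enters $\{v<0\}$. There $v'>1-w$, so it returns to $v=0$ at some height $b\le1$. Since $q(b)=q(a)\in(0,\eps)$, we have $1-\eps<b<1$. This proves~\eqref{eq:G}.

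Formula~\eqref{eq:Gprime} follows from~\eqref{eq:der} and the chain rule. Both $G$ and $G'$ are continuous at $w_g$ because $a,b\to1$ there. Finally, $G\le G(c)<c$, and $b\to1-\eps$ as $w\to\infty$.
\end{proof}

\subsection{Slow-fast estimates}
From now on $\eps\to0$, and we use the coordinate
\[
x=w-w^*
\]
on the reset line, with $x_g=w_g-w^*<0$. We write $A\lesssim B$ if $A\le CB$, $A\asymp B$ if $A/B$ lies between two positive constants, and $A\sim B$ if $A/B\to1$. We write $A\doteq B$ if $A/B>0$ and $\eps\ln(A/B)\to0$. A quantity is \textit{exponentially small} if it is $O(\e^{-\delta n})$ for some $\delta>0$, and $\tau$ denotes any such quantity. All estimates are uniform in the variables over the stated ranges. Constants may depend on $c$, $\theta$ and on other quantities that are declared fixed.

Note that $w^n\asymp c^n$ whenever $x=O(\eps)$. In particular $|x_g|\asymp\eps c^{-n}$.

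\begin{proposition}\label{pr:est}
\begin{enumerate}
\item[(a)] For $0<w\le w_g$,
\[
|x|\asymp (G/w)^n,\qquad G=w|x|^\eps(1+O(\eps)),\qquad |G'|\asymp|w-c|/|x|.
\]
For $-\eps^2\le x<x_g$ we have $G''/G'=O(1/|x|)$. On compact subsets of $(0,c)$, $G(w)=w+O(\eps)$ in the $C^3$ norm.
\item[(b)] We have $P=1-\eps\ln(1/\eps)+O(\eps)$. For $w\ge w_g$ we have $G^n\asymp\eps$ and $G-P\asymp q(a)$. For $x_g\le x\le\eps^2$ we have $|G'|\asymp c^na^{-2n}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The equation $K(G)=J(w)$ reads $G=w\big(|x|/((1+\eps)\theta-G)\big)^\eps$, and $G<c<\theta$. This gives the first two estimates. The implicit function theorem at $\eps=0$ gives the $C^3$ estimate. Substituting into~\eqref{eq:Gprime}, we get
\[
G'=\frac Gw\cdot\frac{(1+\eps)\theta-G}{\theta-G}\cdot\frac{c-w}{|x|},
\]
where $G/w\asymp1$ because $|x|\ge|x_g|$. This yields the estimate for $G'$. Logarithmic differentiation yields the one for $G''/G'$, since $w-c\asymp\eps$ when $|x|\le\eps^2$.

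(b) On $[1-\eps,1]$ we have $b^n\asymp1$ and $p(b)\asymp\eps$. Hence $P^n\asymp G^n\asymp\eps$, which gives the expansion of $P$ and shows that $K'\asymp1$ on $[P,G]$. Integrating $p'(b)\asymp(1-b)/\eps$, we find
\[
G-P\asymp p(b)-p(1-\eps)\asymp b-1+\eps=b^nq(a)\asymp q(a).
\]
The last claim follows from~\eqref{eq:Gprime}.
\end{proof}

%----------------------------------------------------------------
\section{Spike-adding for an arbitrary number of resets}\label{sec:adding}
%----------------------------------------------------------------
\subsection{Setup}
Fix $N\ge1$ and put
\[
k_0=\frac{c-1}{N},\qquad \T=[k_0-\sqrt\eps,\,k_0+\sqrt\eps],\qquad \ell_j=\ln\frac{c}{c-jk_0}\quad(0\le j\le N).
\]
Thus $0=\ell_0<\ell_1<\dots<\ell_N=\ln c$, and we write $\ell=\ell_N$. Unless stated otherwise, $k\in\T$ and $\eps$ is sufficiently small.

In the coordinate $x$, the $j$th iterate of $\Phi$ is
\[
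F_j(x)=\Lambda_j\big(G(w^*+x),k\big),\qquad\text{where}\quad \Lambda_j(y,k)=\Phi^{j-1}(y+k)-w^*.
\]
By Proposition~\ref{pr:est}(a), for $1\le j\le N$ and any fixed $\delta>0$,
\begin{equation}\label{eq:Lambda}
\Lambda_j(y,k)=y+jk-c+O(\eps)\quad\text{in } C^3,\qquad\text{if } y\ge\tfrac12\text{ and } y+(j-1)k\le c-\delta.
\end{equation}
For $j=1$ no restriction on $y$ is needed. The same proposition gives
\begin{equation}\label{eq:step}
\Phi(w)=w+k+O\big(\eps\ln(1/\eps)\big)\qquad\text{for } x\le-\eps^2.
\end{equation}

Let $X=[-\eps^2,\eps^2]$ and $U=(\eps^2,\infty)$. By~\eqref{eq:Lambda} there is an interval $Y_j$, within $O(\eps)$ of $c-jk$, that $\Lambda_j(\cdot,k)$ maps increasingly onto $X$. We put
\[
X_j=\{x\in X:\ G(w^*+x)\in Y_j\},\qquad 1\le j\le N.
\]
These are disjoint intervals, of which $X_N$ may be empty.

\begin{proposition}\label{pr:return}
Every orbit visits $X\cup U$ infinitely often. For $x\in X$, the next such visit lies in $X$ if and only if $x$ belongs to some $X_j$, and this visit is then $F_j(x)$. For $j<N$, the map $F_j$ sends $X_j$ decreasingly onto $X$, and on $X_j$
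\begin{equation}\label{eq:branch}
x\doteq-\e^{-n\ell_j},\qquad F_j'\doteq-\e^{n\ell_j},\qquad F_j''/F_j'=O(1/|x|).
\end{equation}
\end{proposition}

\begin{proof}
The first claim follows from~\eqref{eq:step}. Let $x\in X$ and $y=G(w^*+x)$, so that $y>P=1-o(1)$. By~\eqref{eq:step}, the successive reset values are $y+ik_0+o(1)$, $i=1,2,\dots$, up to the next visit to $X\cup U$. If this visit is the $j$th value and lies in $X$, then $y=c-jk_0+o(1)$. Hence $j\le N$, estimate~\eqref{eq:Lambda} applies, and $y\in Y_j$. The converse follows from the same description.

On $X$ the function $G$ decreases from $c-o(1)$ to $1-o(1)$. For $j<N$ its range therefore contains $Y_j$. Moreover $X_j$ lies to the left of $x_g$, since $G(w_g)=1-o(1)$. Now~\eqref{eq:branch} follows from Proposition~\ref{pr:est}(a) and~\eqref{eq:Lambda}.
\end{proof}

Bursts with $N$ resets require finer information. Let $f$ be the restriction of $F_N$ to the half-line
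\[
D=\{x\ge-\eps^2:\ G(w^*+x)\le1+k_0/2\}.
\]
This set contains $X_N$ and $[x_g,\infty)$, and it is disjoint from the other $X_j$. By~\eqref{eq:Lambda}, $f'=(1+O(\eps))G'$, and $f$ decreases from $k_0/2+o(1)$ to
\[
\mu=\mu(k)=\Lambda_N(P,k).
\]
We write
\[
f(x)=\mu+g(x),\qquad h(x)=x\,g(x).
\]
Both $f(0)$ and $\mu$ have derivative $N+O(\eps)$ with respect to $k$. We define $k^*,\hat k\in\T$ by
\[
f(0)=0\ \text{ at } k=k^*,\qquad \mu(\hat k)=0.
\]
Thus there is an $N$-reset canard cycle at $k=k^*$. Since $G(w^*)-P\asymp q(1+\eps)\asymp\eps$,
\begin{equation}\label{eq:kstar}
k^*=k_0+\frac{\eps}{N}\ln\frac1\eps+O(\eps),\qquad \hat k-k^*\asymp\eps.
\end{equation}
We denote the Schwarzian derivative by $Sf=f'''/f'-\frac32(f''/f')^2$. Recall that $S(f_1\circ f_2)=(Sf_1\circ f_2)(f_2')^2+Sf_2$, and that $Sf=-2\varphi''/\varphi$ for $\varphi=|f'|^{-1/2}$.

\begin{proposition}\label{pr:f}
Fix $\eta>0$.
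\begin{enumerate}
\item[(a)] On $D\cap\{x\le0\}$, $|f'|$ is exponentially large. For $x_g\le x\le0$ we have $|f'|\asymp c^n$. For $0\le x\le x'\le\eps^2$ we have $|f'(x)|\gtrsim|f'(x')|$.
\item[(b)] For $\e^{-n(\ell-\eta)}\le x\le c$ we have $a=wx^\eps(1+O(\eps))$, $a-1\asymp1$, and
\begin{equation}\label{eq:plateau}
h\sim\frac{(a-1)^2}{2\e}\,w^{-n},\qquad
-\frac{xg'}{g}=(1+\tau)\,\frac{(1-\eps)(a-1-\eps)}{(1+\eps)(a-1+\eps)}\Big(1+\frac{nx}{w}\Big).
\end{equation}
In particular $|f'|\lesssim nc^{-n}/x^2$.
\item[(c)] For $\e^{-n(\ell-\eta)}\le x\le\e^{-n\eta}$,
\begin{equation}\label{eq:fine}
h\sim\frac{(a-1)^2}{2\e^2}\,c^{-n},\quad
-\frac{xg'}{g}=1-\frac{2\eps a}{a-1}+O(\eps^2),\quad
\frac{f''}{f'}\sim-\frac2x,\quad
Sf\sim\frac{2\eps a}{(a-1)x^2}>0.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $x\in D$ and $x\le x_g$, then $|x|\asymp(G/c)^n$ is exponentially small and $|f'|\asymp\eps/|x|$. On $[x_g,\eps^2]$ we have $|f'|\asymp c^na^{-2n}$, where $a$ increases with $x$ and equals $1+\eps$ at $x=0$.

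(b) The equation $p(a)=J(w)$ reads
\begin{equation}\label{eq:a}
a^n(a-1-\eps)=w^nx.
\end{equation}
Its right-hand side is at least $\e^{n\eta}$, while $a<w\le3c$. This gives the claims on $a$ and shows that $q=q(a)$ is exponentially small.

Write $b=1-\eps+\eps s$ and $G=P(1+\eps t)$. By the proof of Proposition~\ref{pr:est}(b), $s\asymp t\asymp q/\eps$. The equations $q(b)=q$ and $K(G)/K(P)=p(b)/p(1-\eps)$ become
\[
\frac q\eps=s(1-\eps+\eps s)^{-n},\qquad
(1+\eps t)^n\Big(1-\frac{\eps Pt}{(1+\eps)\theta-P}\Big)=\Big(1-\frac s2\Big)\Big(1+\frac{\eps s}{1-\eps}\Big)^n.
\]
Regard $u=q/\eps$ and $P$ as independent variables. The equations are analytic near $u=s=t=\eps=0$, $P=1$, and for $\eps=0$ they reduce to $u=s\e^{1-s}$ and $\e^t=(1-s/2)\e^s$. By the implicit function theorem, $t$ is an analytic function of $(u,\eps,P)$. It vanishes for $u=0$, and $\partial t/\partial u=1/(2\e)$ at $(0,0,1)$. Together with~\eqref{eq:Lambda}, this gives
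\begin{equation}\label{eq:H}
g=H(q),\qquad H(0)=0,\quad H'\sim\frac1{2\e},\quad H''=O(n),\quad H'''=O(n^2).
\end{equation}
By~\eqref{eq:a}, $xq=((a-1)^2-\eps^2)w^{-n}$, which proves the formula for $h$. From~\eqref{eq:a} and~\eqref{eq:der},
\begin{equation}\label{eq:ax}
\frac{da}{dx}=\frac{a(a-1-\eps)}{(n+1)(a-1)}\Big(\frac1x+\frac nw\Big),\qquad
\frac{q'(a)}{q(a)}=-\frac{(n-1)(a-1)}{a(a-1+\eps)}.
\end{equation}
Since $qH'(q)/H(q)=1+\tau$, the formula for $xg'/g$ follows.

(c) Now $w^n\sim\e c^n$ and $nx/w$ is exponentially small, so the first two formulas follow from~\eqref{eq:plateau}. Write $g=H\circ\tilde q\circ J$, where $\tilde q$ sends $p(a)$ to $q(a)$. By~\eqref{eq:der}, $\tilde q'=\frac{n-1}{n+1}a^{-2n}$, $J''/J'=O(n)$ and $SJ=O(n^2)$. By~\eqref{eq:ax}, $dq/dx=O(q/x)$. Hence
\[
\frac{f''}{f'}=O\Big(\frac{nq}x\Big)-\frac{2n}a\frac{da}{dx}+O(n)\sim-\frac2x.
\]
The function $(\tilde q')^{-1/2}$ is a constant multiple of $a^n$, and $d(a^n)/dp=-n/((n+1)(a-1))$. Differentiating once more gives
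\[
S\tilde q=\frac{2n}{(n+1)^2a^{2n-1}(a-1)^3}.
\]
The chain rule for $S$, together with~\eqref{eq:a} and~\eqref{eq:H}, now yields
\[
Sf=O\Big(\frac{n^2q^2}{x^2}\Big)+\frac{2na\,(w-c)^2(a-1-\eps)^2}{w^2x^2(a-1)^3}+O(n^2).
\]
Since $(w-c)/w\sim\eps$, and $q$ and $x$ are exponentially small, this is the last formula.
\end{proof}

%----------------------------------------------------------------
\subsection{Classification of canard cycles with resets}
%----------------------------------------------------------------
A point of $X$ has \textit{itinerary} $s=(s_0,s_1,\dots)$, with $s_i\in\{1,\dots,N\}$, if its successive visits to $X\cup U$, starting with the point itself, lie in $X_{s_0},X_{s_1},\dots$. Thus $s_i$ is the number of resets between two consecutive passages along $S_\eps^+$. For $j<N$ we put
\[
d_j=\eps^{\gamma_j}\e^{-n\ell_j},\qquad \gamma_j=\frac{j}{N(c-jk_0)}.
\]

\begin{theorem}\label{th:canard}
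Let $N\ge2$. There is $\kappa>0$ such that the following holds for all sufficiently small $\eps$, with $W=[k^*-\kappa\eps,\,k^*+\kappa\eps]$.
\begin{enumerate}
\item[(a)] For every sequence $s$ with $s_0=N$ there is exactly one $k(s)\in W$ at which the point $x=0$ has itinerary $s$. For the constant sequence, $k(s)=k^*$.
\item[(b)] System~\eqref{eq:model} has a canard cycle at $k\in W$ if and only if $k=k(s)$ for a periodic sequence $s$. This cycle is unstable, and its number of resets is the sum of the letters in one least period of $s$.
\item[(c)] If $s_0=\dots=s_m=N$ and $s_{m+1}=j<N$, then, with constants depending on $m$,
\[
k(s)-k^*\asymp(-1)^{m+1}c^{-mn}d_j.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:kstar} we can choose $\kappa$ so that $\mu\asymp-\eps$ on $W$.

We first show that an orbit which enters $U$ never returns to $X$. For $x\in U$, $g(x)<g(\eps^2)$ is exponentially small, so $f(x)\asymp-\eps$. By~\eqref{eq:step}, the next visit to $X\cup U$ is $F_{N+1}(x)=k_0+o(1)\in U$. Hence a canard cycle avoids $U$. By Proposition~\ref{pr:return}, its point $x=0$ has an itinerary, and this begins with $N$ because $0\in D$.

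Next we consider the branch $X_N$. Since $\mu\asymp-\eps$, we have $y-P\asymp\eps$ on $Y_N$. On the other hand $G(w^*+\eps^2)-P$ is exponentially small. So $F_N$ maps $X_N$ onto $X$. On the smallest interval containing $X_N$ and $0$ we have $G-P\asymp\eps$, and therefore $G^n\asymp\eps$ and $q(a)\asymp\eps$. Because
\[
q(1+\eps z)\le\eps\,\frac{1+z}{1+z+z^2/4}\qquad(z\ge0,\ n\ge2),
\]
this forces $a=1+O(\eps)$. By~\eqref{eq:Gprime},
\begin{equation}\label{eq:FN}
f'\asymp-c^n\quad\text{on the smallest interval containing $X_N$ and $0$}.
\end{equation}

We thus have $N$ inverse branches $B_j:X\to X_j\subset X$. Their partial derivatives $1/F_j'$ and $-\partial_k\Lambda_j/F_j'$ are exponentially small. For every sequence $t$ and every $k\in W$, there is consequently exactly one point with itinerary $t$, namely
\[
z_t(k)=\lim_{i\to\infty}B_{t_0}\circ\dots\circ B_{t_i}(0).
\]
Summing a geometric series shows that $z_t$ is Lipschitz in $k$, with an exponentially small constant that does not depend on $t$.

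The point $0$ has itinerary $s$ if and only if
\[
f(0)=z_{(s_1,s_2,\dots)}(k).
\]
The left-hand side vanishes at $k^*$ and has derivative $N+O(\eps)$. At the two ends of $W$ it therefore lies on opposite sides of $X$, whereas the right-hand side stays in $X$. So there is a solution, and the Lipschitz bound makes it unique. This proves (a).

Since a point is determined by its itinerary, the $i$th return of $0$ to $X$ equals $0$ exactly when $s$ has period $i$. The multiplier of the cycle is a product of exponentially large factors. This proves (b).

For (c), let $x_0=0$ and $x_{i+1}=f(x_i)$ for $0\le i\le m$. Then $x_{m+1}\in X_j$. By~\eqref{eq:kstar}, the points of $Y_j$ have the form
\[
y=c-jk_0-\frac jN\,\eps\ln\frac1\eps+O(\eps),
\]
so Proposition~\ref{pr:est}(a) gives $x_{m+1}\asymp-(y/c)^n\asymp-d_j$. For $1\le i\le m$ we have $x_{i+1}=x_1+f'(\xi_i)x_i$, with $\xi_i$ between $0$ and $x_i$. By~\eqref{eq:FN} and induction, $|x_i|\ge|x_1|$ and $x_{i+1}\asymp-c^nx_i$. Hence $x_1\asymp(-1)^{m+1}c^{-mn}d_j$. It remains to note that $x_1=(N+O(\eps))(k-k^*)$.
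\end{proof}

Let $C_N(i)$ be the number of ways of writing $i$ as an ordered sum of integers from $\{1,\dots,N\}$, with $C_N(0)=1$ and $C_N(i)=0$ for $i<0$. Let $\operatorname{mob}$ denote the M\"obius function.

\begin{corollary}\label{cor:count}
Let $N\ge2$ and let $\eps$ be sufficiently small. For every $M$, the number of $k\in W$ with an $M$-reset canard cycle is
\[
\sum_{d\mid M}\operatorname{mob}(M/d)\,C_N(d-N).
\]
This number is positive for all $M\ge N$. It equals $2^{M-N-1}$ for $N<M<2N$, and $2^{N-1}-1$ for $M=2N$. For fixed $M=(m+1)N+j$, with $m\geq0$ and $1\le j\le N$, the distance from $k^*$ to the nearest of these parameters is $\asymp c^{-mn}d_{\min(j,N-1)}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:canard}, the parameters correspond bijectively to the words that begin with $N$, have sum $M$, and are primitive, that is, not a power of a shorter word. There are $C_N(M-N)$ words that begin with $N$ and have sum $M$. Each is a power of a unique primitive word, so M\"obius inversion gives the formula. The special values follow from $C_N(i)=2^{i-1}$ for $1\le i\le N$.

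Consider the word made of $m+1$ letters $N$, followed by $j$ if $j<N$, and by $N-1,\,1$ if $j=N$. It is primitive and has sum $M$. Among such words it has the longest initial run of letters $N$ and, given that run, the largest next letter. Since $0<\ell_1<\dots<\ell_{N-1}<\ell$, Theorem~\ref{th:canard}(c) gives the last claim.
\end{proof}

\begin{remark}\label{rem:conj}
The word $(N,1)$ gives the only $(N+1)$-reset canard cycle in $W$. Its reset values satisfy $w_1<\dots<w_{N+1}=w^*$ with $w_{N+1}-w_N\asymp d_1$, and it lies at $k^*-k\asymp d_1$. For $N=2$ this is the cycle of \cite[Proposition~3]{DKR}, and it is found by \emph{decreasing} $k$.

If the reset values of a canard cycle increase up to $w^*$, then at most the last two have $x\in X$, because $\Phi$ decreases on $X$. This has two consequences. First, no canard cycle in $W$ with $M\ge N+2$ has increasing reset values, so the conjecture of~\cite{DKR} has to be read without that requirement on the new cycles.

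Second, take any $N$-reset canard cycle with increasing reset values and $N>2$, which is the hypothesis of the conjecture. It first returns to $X$ after $N'\in\{N-1,N\}$ resets. Estimate~\eqref{eq:step} holds for every $k$ and gives $k=(c-1)/N'+O(\eps\ln(1/\eps))$. Then $F_{N'}(0)\in X$ shows that $k$ lies in the window $W$ belonging to $N'$. Since $N'\ge2$, Theorem~\ref{th:canard} and Corollary~\ref{cor:count} provide canard cycles with $N+1,\dots,2N$ resets exponentially close to $k$. This proves the conjecture for every fixed $N$ and all sufficiently small $\eps$.
\end{remark}

%----------------------------------------------------------------
\subsection{Transition from $N$-reset to $(N+1)$-reset cycles}
%----------------------------------------------------------------
We now turn to stable cycles. For these, the relevant parameter value is $\hat k$ rather than $k^*$.

\subsubsection{Loss of stability}
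The decreasing map $f$ is positive at the left end of $D$, which is negative. It therefore has a unique fixed point $\bar x(k)$ for every $k\in\T$. We call the corresponding $N$-reset cycle the \textit{principal cycle}. At $k=k^*$ it is the canard cycle.

\begin{theorem}\label{th:flip}
Let $N\ge1$ and let $\eps$ be sufficiently small. There is $\kpd\in\T$ such that, within $\T$, the principal cycle is stable for $k>\kpd$ and unstable for $k<\kpd$. At $\kpd$ it undergoes a nondegenerate subcritical period doubling: the bifurcating $2N$-reset cycle is unstable and lies on the side $k>\kpd$. Moreover,
\[
\hat k-\kpd\sim\frac{\sqrt{2c}}{\e N}\;\eps\,c^{-1/(2\eps)}.
\]
\end{theorem}

\begin{proof}
The multiplier $\lambda(k)=f'(\bar x(k))$ is negative and continuous. It is exponentially large at $k^*$. By Proposition~\ref{pr:f}(b) it is exponentially small when $\bar x\ge\eps^2$. This is the case at the right end of $\T$, where $\bar x>\mu\asymp\sqrt\eps$. Hence $\lambda=-1$ for some $k$.

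Consider any such $k$. By Proposition~\ref{pr:f} we have $0<\bar x<\eps^2$, and so $c^na^{-2n}\asymp1$ by Proposition~\ref{pr:est}(b). Thus $a=\sqrt c+O(\eps)$. By~\eqref{eq:a}, $\bar x\asymp c^{-n/2}$, so that~\eqref{eq:fine} applies. We have $d\bar x/dk=\partial_kf/2\sim N/2$, and $\partial_kf'=O(\eps)$ by~\eqref{eq:Lambda}. Therefore
\[
\frac{d\lambda}{dk}=f''\,\frac{d\bar x}{dk}+\partial_kf'\sim\frac N{\bar x}>0.
\]
All crossings of $-1$ are transversal and have the same direction, so there is only one. Call it $\kpd$.

At $\kpd$ we have $(f\circ f)''(\bar x)=0$ and $(f\circ f)'''(\bar x)=2Sf(\bar x)>0$. By the flip bifurcation theorem \cite[Chapter~4]{Kuz}, a transversal crossing with this sign produces a unique small orbit of period two. This orbit is unstable and exists on the side where the fixed point is stable.

Finally, $g'(\bar x)=-1$, so~\eqref{eq:fine} gives $\bar x/g=1-2\eps a/(a-1)+O(\eps^2)$. Hence $g\sim\sqrt h\sim(a-1)c^{-n/2}/(\sqrt2\,\e)$, and
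\[
\mu=\bar x-g\sim-\frac{2\eps a}{a-1}\,g\sim-\frac{\sqrt{2c}}{\e}\,\eps c^{-n/2}.
\]
Since $\mu\sim N(k-\hat k)$, the proof is complete.
\end{proof}

\subsubsection{The sequence of attractors}
Below, ``almost every'' refers to Lebesgue measure on the reset line.

\begin{theorem}\label{th:attr}
Fix $N\ge1$ and $\eta>0$. For all sufficiently small $\eps$ and all $k\in\T$, the following holds.
\begin{enumerate}
\item[(a)] If $k\ge\hat k+\e^{-n(\ell-\eta)}$, then almost every orbit converges to the principal cycle.
\item[(b)] Let $k=\hat k-\e^{-n\alpha}$ and $j\in\{1,\dots,N\}$. Suppose that $\alpha\le\ell_j-\eta$ and, if $j\ge2$, that $\alpha\ge\ell_{j-1}+\eta$. Then there is a stable $(N+j)$-reset cycle.
\begin{enumerate}
\item[(i)] If $\alpha\le\ell/2-\eta$, almost every orbit converges to it.
\item[(ii)] If $\alpha\ge\ell/2+\eta$, the principal cycle is stable too, and almost every orbit converges to one of these two cycles.
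\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1: a criterion for measure zero.} In each case we will show that the orbits starting in $U$ converge to the stated cycles. Let $Z$ be the set of points of $X$ whose orbits do not. By Proposition~\ref{pr:return}, every $x\in Z$ lies in some $X_i$, and $F_i(x)\in Z$. Every exceptional orbit meets $Z$. Preimages of null sets under $\Phi$ are null, because $\Phi'$ vanishes only at $c$. So it suffices to prove that $|Z|=0$.

Suppose that $Z$ is split into finitely many measurable pieces, and that on the $i$th piece some iterate of $\Phi$ is injective, takes values in $Z$, and has derivative of modulus at least $A_i$. Then $|Z|\le|Z|\sum_iA_i^{-1}$. Hence $|Z|=0$ provided that
\begin{equation}\label{eq:crit}
\sum_iA_i^{-1}<1.
\end{equation}
By~\eqref{eq:branch}, the pieces $Z\cap X_i$ with $i<N$ contribute exponentially small terms. Only $Z\cap X_N$ needs attention.

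\smallskip
\textit{Step 2: proof of (a).} The map $f$ sends $D$ into $[\mu,c]$, and~\eqref{eq:plateau} holds on this interval. In the second formula of~\eqref{eq:plateau}, the coefficient of $1+nx/w$ is smaller than $1$. Therefore
\[
h'=g\Big(1+\frac{xg'}g\Big)>-\frac{nh}w\ge-Cnc^{-n},\qquad\text{and so}\qquad(xf(x))'=\mu+h'>0.
\]
The function $xf(x)$ would take the same value at the two points of an orbit of period two. Hence $f$ has no such orbit. A continuous decreasing self-map of a compact interval without orbits of period two has a globally attracting fixed point. So all of $D\supset U\cup X_N$ is attracted to the principal cycle, and~\eqref{eq:crit} holds.

\smallskip
\textit{Step 3: the $(N+j)$-reset cycle.} In case (b) we have $\mu\asymp-\e^{-n\alpha}$, with $0<\alpha\le\ell-\eta$. Put
\[
x_0=\e^{-n(\ell-\alpha-\eta/4)}<\eps^2.
\]
By~\eqref{eq:fine},
\begin{equation}\label{eq:x0}
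g(x_0)\asymp|\mu|\e^{-n\eta/4},\qquad|f'(x_0)|\asymp\e^{n(\ell-2\alpha-\eta/2)}.
\end{equation}
For $x\ge x_0$ it follows that $f(x)=\mu(1+\tau)<x_g$. Proposition~\ref{pr:est}(a) then gives
\[
G(w^*+f(x))=c\,\e^{-\alpha}+o(1),\qquad|G'(w^*+f(x))|\lesssim1/|\mu|.
\]
The hypotheses on $\alpha$ imply that $c\,\e^{-\alpha}+jk_0\ge c+\eta$ and, for $j\ge2$, that $c\,\e^{-\alpha}+(j-1)k_0\le c-(1-\e^{-\eta})$. By~\eqref{eq:Lambda}, $F_{N+j}=F_j\circ f$ maps $[x_0,\infty)$ into $[\eta/2,c]$. On the latter interval,
\[
|F_{N+j}'|\lesssim nc^{-n}/|\mu|\lesssim n\e^{-n\eta}.
\]
Thus $F_{N+j}$ has a stable fixed point, which attracts $[x_0,\infty)\supset U$. The intermediate points of its orbit have $x<0$, so the least period is $N+j$.

\smallskip
\textit{Step 4: proof of (b)(i).} Here $|f'(x_0)|$ is exponentially large, by~\eqref{eq:x0}. By Proposition~\ref{pr:f}(a), so is $|f'|$ on $D\cap\{x\le x_0\}$, which contains $Z\cap X_N$. Hence~\eqref{eq:crit} holds.

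\smallskip
\textit{Step 5: the second basin in (b)(ii).} The principal cycle is stable by Theorem~\ref{th:flip}. Put
\[
Q=\Big(\frac{\e^\alpha-1}{c\,\e^{-\alpha}-1}\Big)^2,\qquad T=Q^{3/4}.
\]
The number $Q$ is bounded, and $Q\ge\e^{4\eta}$. Define $x_\pm$ by
\[
g(x_+)=\frac{T|\mu|}{T-1},\qquad x_-=f(x_+)=\frac{|\mu|}{T-1}=\frac{g(x_+)}T.
\]
Then $x_-\asymp\e^{-n\alpha}$ and $x_+\asymp\e^{-n(\ell-\alpha)}$, so $x_-<x_+<x_0$. Estimates~\eqref{eq:fine} hold on $[\eps x_-,x_0]$. The values of $a$ at $x_+$ and $x_-$ are $\e^\alpha+o(1)$ and $c\,\e^{-\alpha}+o(1)$. Hence $h(x_+)/h(x_-)\sim Q$, and
\[
f(x_-)=\mu+\frac{h(x_-)}{x_-}\sim\frac TQ\,x_+.
\]
Since $T/Q\le\e^{-\eta}$, we obtain $x_-<\bar x<x_+$ and $f(f(x_+))<x_+$.

On $[\bar x,x_+]$ the increasing map $f\circ f$ has positive Schwarzian derivative, so $((f\circ f)')^{-1/2}$ is concave. The set where $(f\circ f)'<1$ is therefore an interval, and it contains $\bar x$. So $f(f(x))-x$ first decreases from $0$ and is nondecreasing afterwards. As it is negative at $x_+$, it is negative on $(\bar x,x_+]$. It follows that $[\bar x,x_+]$ and its image $[x_-,\bar x]$ are attracted to $\bar x$.

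\smallskip
\textit{Step 6: end of the proof of (b)(ii).} A point of $Z\cap X_N$ satisfies either $x<x_-$ or $x_+<x<x_0$. In the first case $|f'|$ is exponentially large, by Proposition~\ref{pr:f}(a) and the estimate $|f'(x_-)|\asymp\e^{n(2\alpha-\ell)}$. In the second case we use two consecutive returns to $X$. Put $x'=f(x)\in Z\cap(\mu,x_-)$.

Suppose that $x'\le0$, and let $x'\in X_i$. Then $|F_i'(x')|\gtrsim\eps/|\mu|$, by Propositions~\ref{pr:est}(a) and~\ref{pr:f}(a). Since $|f'(x)|\gtrsim|f'(x_0)|$, we get from~\eqref{eq:x0} that
\[
|(F_i\circ f)'(x)|\gtrsim\eps\,\e^{n(\ell-\alpha-\eta/2)}\ge\eps\,\e^{n\eta/2}.
\]
This gives at most $N$ pieces, each with an exponentially small contribution to~\eqref{eq:crit}.

The last piece consists of the points with $x'>0$. Here $x'\in X_N$ and $|\mu|<g(x)<g(x_+)$. Thus $x\asymp x_+$ and $g(x)/x'\ge T$, and~\eqref{eq:fine} gives $|f'(x)|\sim g(x)^2/h(x_+)$. If $x'\ge\eps x_-$, then $|f'(x')|\sim h(x_-)/x'^2$, so
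\[
(f\circ f)'(x)\ge(1+o(1))\,T^2/Q=(1+o(1))\,Q^{1/2}.
\]
If $x'<\eps x_-$, then $|f'(x')|\gtrsim|f'(\eps x_-)|$, and so $(f\circ f)'(x)\gtrsim\eps^{-2}$. This piece therefore contributes at most $\e^{-2\eta}+o(1)$, and~\eqref{eq:crit} holds.
\end{proof}

\begin{remark}
The inequality $\ell_j>\ell/2$ is equivalent to $j>N\sqrt c/(1+\sqrt c)$. These are the values of $j$ for which case (b)(ii) occurs when $\eta$ is small. They always include $j=N$, so every transition contains a range of bistability. On the other hand, $\alpha\to0$ for $k\in W$, so almost every orbit converges there to an $(N+1)$-reset cycle. The canard cycles of Theorem~\ref{th:canard} thus appear only after the attractor has gained its extra reset.
\end{remark}

%----------------------------------------------------------------
\subsection{Coexistence of many stable cycles}
%----------------------------------------------------------------
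Theorem~\ref{th:attr} leaves out the scales $\alpha\approx\ell_j$. We now show that more than two stable cycles can coexist there.

\begin{theorem}\label{th:multi}
\begin{enumerate}
\item[(a)] Fix $N\ge2$ and $j_1,\dots,j_r\in\{1,\dots,N-1\}$. Put $\sigma_m=\ell_{j_1}+\dots+\ell_{j_m}$ and $\sigma_0=0$. For all sufficiently small $\eps$ there is a nonempty open interval of values of $k$, with $\hat k-k\doteq\e^{-n\ell_{j_1}}$, on which system~\eqref{eq:model} has a stable cycle with $N+j_1+\dots+j_m$ resets for every even $m\in\{0,\dots,r-1\}$ such that
\begin{equation}\label{eq:adm}
0<\ell-\sigma_m<2\ell_{j_{m+1}}.
\end{equation}
\item[(b)] For every fixed $N\ge1$ and all sufficiently small $\eps$, there is a nonempty open interval of $k\in\T$ on which the number of stable cycles is at least
\[
L=\Big\lceil\log_2\Big(1+\frac{N\ln c}{4(c-1)}\Big)\Big\rceil.
\]
\end{enumerate}
\end{theorem}

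\begin{proof}
(a) By Proposition~\ref{pr:return}, the inverse branches $B_j:X\to X_j$ with $j<N$ exist for all $k\in\T$. By the intermediate value theorem there is $k\in\T$ with $\mu=B_{j_1}\circ\dots\circ B_{j_r}(0)$. Fix this $k$, and put $\nu_1=\mu$ and $\nu_{i+1}=F_{j_i}(\nu_i)$. For $i\le r$ we have $\nu_i\in X_{j_i}$, so $\nu_i\doteq-\e^{-n\ell_{j_i}}$. Stable cycles persist under small changes of $k$, so it is enough to find the cycles at this parameter value.

Let $m$ be even and satisfy~\eqref{eq:adm}. Put $\beta=(\ell-\sigma_m)/2$, and fix $\delta>0$ with $3\delta<\min(\beta,\ell_{j_{m+1}}-\beta)$. Consider
\[
R(t)=F_{j_m}\circ\dots\circ F_{j_1}(\mu+t),\qquad0\le t\le\e^{-n(\sigma_m+\delta)},
\]
with $R(t)=\mu+t$ if $m=0$. We claim that
\begin{equation}\label{eq:R}
R'(t)=E(1+\tau),\qquad E=\prod_{i=1}^mF_{j_i}'(\nu_i)\doteq\e^{n\sigma_m},
\end{equation}
where $E>0$ because $m$ is even.

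Suppose that after $i<m$ of the maps, the image of the segment has length at most $\e^{-n(\sigma_m-\sigma_i+\delta+o(1))}$. This is true for $i=0$. One end of the image is $\nu_{i+1}$, and its length is exponentially small compared with $\e^{-n\ell_{j_{i+1}}}$. The map $F_{j_{i+1}}$ sends $X_{j_{i+1}}$ onto $X$, and it sends $\nu_{i+1}$ exponentially close to the centre of $X$. By~\eqref{eq:branch}, the image therefore lies in $X_{j_{i+1}}$, and $F'_{j_{i+1}}$ is constant on it up to a factor $1+\tau$. This gives the length bound for $i+1$, and~\eqref{eq:R} follows by induction.

Now let $\e^{-n(\beta+\delta)}\le x\le\e^{-n(\beta-\delta)}$. By~\eqref{eq:fine}, $g(x)\asymp c^{-n}/x\le\e^{-n(\sigma_m+\beta-\delta)}$, so $g(x)$ lies in the domain of $R$. After $N+j_1+\dots+j_m$ resets, the point $x$ is sent to
\[
R(g(x))=\nu_{m+1}+Eg(x)(1+\tau),\qquad\text{where}\quad Eg(x)\doteq\e^{-2n\beta}/x.
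\]
The ratio $\nu_{m+1}/x$ is exponentially small, because $\ell_{j_{m+1}}>\beta+\delta$. Hence $R(g(x))>x$ at the left end of the interval and $R(g(x))<x$ at the right end. So there is a fixed point, and at this point $Eg(x)=x(1+\tau)$. By~\eqref{eq:R} and~\eqref{eq:fine}, its multiplier is
\[
R'(g(x))\,g'(x)=(1+\tau)\,\frac{xg'(x)}{g(x)}=-1+\frac{2\eps a}{a-1}+O(\eps^2)\in(-1,0).
\]
The intermediate points of the orbit have $x<0$, so the least period is $N+j_1+\dots+j_m$.

(b) If $L=1$, the claim follows from Theorem~\ref{th:flip}. Otherwise $\ell>4k_0$. Note that
\[
\ell_j-\ell_{j-1}\le\frac{k_0}{c-jk_0}\le k_0\qquad(1\le j\le N).
\]
We construct a word two letters at a time. Suppose that $\rho_i=\ell-\sigma_{2i}$ is positive. Let $j_{2i+1}$ be the least $j$ with $2\ell_j>\rho_i$, and let $j_{2i+2}=1$. Then $\ell_{j_{2i+1}}\le\rho_i/2+k_0<\ell$. Hence $j_{2i+1}\le N-1$, and~\eqref{eq:adm} holds for $m=2i$. Moreover $\rho_{i+1}\ge\rho_i/2-2k_0$, so
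\[
\rho_i\ge2^{-i}(\ell+4k_0)-4k_0.
\]
The right-hand side is positive whenever $2^i<1+\ell/(4k_0)$, that is, for $i=0,\dots,L-1$. Part (a) now gives $L$ stable cycles with different numbers of resets.
\end{proof}

%----------------------------------------------------------------
\section{Comparison with earlier spike-adding scenarios}\label{sec:comp}
%----------------------------------------------------------------
The values $I=0.1$ and $\vr=0.2$ used in~\cite{DKR} correspond to $c=3$. Then $\ell_1<\ell/2$ for $N=2$, and $\ell_1<\ell/2<\ell_2$ for $N=3$. For small $\eps$, as $k$ decreases through the ranges covered by Theorem~\ref{th:attr}, the numbers of resets of the attractors are
\[
\{2\}\to\{2,4\}\to\{4\}\to\{3\}
\qquad\text{and}\qquad
\{3\}\to\{3,6\}\to\{3,5\}\to\{5\}\to\{4\}.
\]
The first sequence agrees with the order $2,4,3$ in the simulations of~\cite{DKR}. The second shows that the $5$-reset stage, mentioned there as a possibility, does occur. There is also a difference. The scenario of~\cite{DKR} follows the doubled cycle towards smaller $k$, whereas for small $\eps$ it bifurcates towards larger $k$ and is unstable.

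At the period doubling, the principal cycle leaves $S_\eps^+$ at the height $a\approx\sqrt c$. This is the classical balance between repulsion and attraction along a canard~\cite{BCDD}. That balance does not decide the type of the bifurcation. Indeed, to leading order $f$ is locally the M\"obius map $x\mapsto\mu+\mathrm{const}/x$, whose Schwarzian derivative vanishes, and the sign comes from the term of order $\eps$ in~\eqref{eq:fine}. The same sign separates $\Phi$ from the unimodal maps with negative Schwarzian derivative. For those, every stable cycle attracts the critical point or an end point of the interval~\cite{Singer}, which rules out the multistability of Theorem~\ref{th:multi} for large $N$.

In smooth square-wave bursters, Terman~\cite{Terman} related spike-adding to horseshoes, and Carter~\cite{Carter} constructed a continuous branch of cycles along which spikes are added through canards. The coding in Theorem~\ref{th:canard} is a one-dimensional horseshoe argument of the same general kind as Terman's. Here it is carried over to parameter space, where it accounts for every canard cycle in the window $W$.

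%----------------------------------------------------------------
\section{Conclusion and perspectives}\label{sec:conc}
%----------------------------------------------------------------
For fixed $N$ and small $\eps$, spike-adding in system~\eqref{eq:model} involves two parameter values, at a distance of order $\eps$ from each other. Near $\hat k$, the stable $N$-reset cycle gives way to stable cycles with $2N,\dots,N+1$ resets, with a subcritical period doubling and a range of bistability. Near $k^*$, the attractor has already changed, and for $N\geq2$ there are unstable canard cycles with every number of resets $M\ge N$.

Several questions remain. We have not described all the attractors on the scales $\alpha\approx\ell_j$ and $\alpha\approx\ell/2$, nor for $|k-\hat k|<\e^{-n(\ell-\eta)}$. In particular we have no upper bound to match Theorem~\ref{th:multi}. Our estimates are not uniform in $N$. Finally, the proofs use the explicit first integrals of~\eqref{eq:model}, and they do not cover voltage-dependent adaptation or unequal slopes of the two branches of the critical manifold. Since the type of the period doubling is decided here by a correction of order $\eps$, it may well be different in those models.

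\end{document}
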